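# A GEOMETRIC SEPARABILITY THEOREM FOR MULTISTAGE POST NON-LINEAR MIXTURES WITH GENERIC SMOOTH NONLINEARITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cascades of any number of post non-linear (PNL) stages, with unknown matrices and unknown smooth invertible nonlinearities, are studied through the shape of the observations. We assume explicit mixing conditions on the matrices, and exclude nonlinearities which solve, on some interval, one algebraic differential equation depending only on the size of the cascade. Then an arbitrarily small piece of the observed surface, of dimension at least two, determines the cascade over that piece among all smooth cascades of no greater size. Consequently, under these conditions, the border of the scatter plot separates three or more sources whose joint support is a box. Independence is not required. For analytic mixtures and bounded families of separating systems, the separation error is at most a constant times a power of the border error.

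## 1 INTRODUCTION

In Blind Source Separation, one observes $x=T(s)$ and seeks the sources $s$ without knowing $T$. For general nonlinear $T$, this is impossible even with independent sources [2]. The classical separable model is the PNL mixture [3], in which one matrix is followed by one layer of component-wise distortions.

Babaie-Zadeh, Jutten and Nayebi [1] observed that, for two bounded sources and analytic distortions, the border of the scatter plot can replace independence in compensating the distortions. Theis and Gruber [4] treated more sources. Later work covers dependent sources in a simplex [5, 6] or a subspace [7]. All these results concern one nonlinear stage. That stage acts along the observed axes, so the arguments of the unknown compensating functions are known.

With several stages, these arguments are themselves hidden nonlinear functions of the data. Unsupervised results which allow deep mixtures use the source distribution, for instance Gaussian mixtures under piecewise affine maps [8] or Laplace-like sources under analytic maps [9]. Other works identify a network from its input-output map: see [10] for tanh networks, [11] for polynomial activations, and [12] for shallow networks with unknown functions. In the blind problem, the inputs are unavailable.

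In this paper, we show that the geometric principle of [1] holds at every depth, for three or more sources and generic nonlinearities. A *cascade* with $d$ inputs and $L\ge1$ stages is a map $x=T(s)$ given by

$$y^0=s\in\mathbb R^d,\qquad w^l=A_l\,y^{l-1},\qquad y^l_i=f^l_i(w^l_i),\qquad x=y^L. \tag{1}$$

Each $A_l$ is an $n_l\times n_{l-1}$ matrix of full column rank. Each $f^l_i$ is $C^\infty$ on $\mathbb R$, with nowhere vanishing derivative. Thus $T$ is an embedding, and offsets can be absorbed in the nonlinearities. A pair $\nu=(l,i)$ is a *node*, and we write $w_\nu,y_\nu,f_\nu$. The *size* of $T$ is its number of nodes.

Section 2 recovers a cascade from a piece of its image. Section 3 applies this to the borders of a scatter plot and to finite samples. Section 4 shows why the main restrictions are needed.

The use of field derivations in our proof is inspired by Ax [13]. Lemma 1 is a weighted form of the rank bound of web geometry [14], proved by prolongation in the spirit of [15].

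## 2 PRELIMINARY ISSUES

If two cascades draw the same piece of surface, must they be the same system?

We call $T$ *mixing* if:

- **(C1)** any two rows of each $A_l$ are linearly independent;
- **(C2)** each row of $A_2,\dots,A_L$ has at least two nonzero entries;
- **(C3)** $A_1$ keeps rank $d$ when any one row is deleted.

These conditions imply $n_1>d\ge2$.

Let $\tilde T$ be another cascade with $d$ inputs, and suppose $T(U)\subset\tilde T(\mathbb R^d)$. Put $\sigma=\tilde T^{-1}\circ T$. The signals of $\tilde T$ are always evaluated at $\sigma(s)$. The cascades are *equivalent on $U$* if they have the same depth and widths, $\sigma$ is affine on $U$, and, after renumbering the nodes within each stage,

$$\tilde w_\nu=a_\nu w_\nu+b_\nu,\qquad \tilde y_\nu=a'_\nu y_\nu+b'_\nu\qquad\text{on }U, \tag{2}$$

with constant coefficients. These are the usual scale, offset and permutation indeterminacies.

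**Theorem 1 (main theorem)** *For every $M$ there is a nonzero integer polynomial $E_M$ in $k=18M^2$ variables with the following property. Call $f$ exceptional if*

$$E_M(f',f'',\dots,f^{(k)})=0 \tag{3}$$

*throughout some open interval. Let $T$ be a mixing cascade of size at most $M$ with no exceptional nonlinearity, and let $U\subset\mathbb R^d$ be nonempty, open and connected. Then every cascade $\tilde T$ with $d$ inputs, of size at most that of $T$, which satisfies $T(U)\subset\tilde T(\mathbb R^d)$, is equivalent to $T$ on $U$.*

**Remark 1:** The theorem covers all matrices satisfying (C1)–(C3). The competitor $\tilde T$ need not be mixing, may have exceptional nonlinearities, and may have any architecture within the size bound. Hence the depth and the widths are also identified.

**Remark 2:** An analytic $f$ is non-exceptional as soon as (3) fails at one point. This holds whenever $(f'(0),\dots,f^{(k)}(0))$ lies in a certain open set of full measure. The same function may be used at every node.

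**Remark 3:** An analytic function satisfying no algebraic differential equation is non-exceptional for every $M$. An example is $\Gamma(2+e^t)$, by Hölder's theorem that $\Gamma$ satisfies no such equation. If both cascades are mixing and built from such functions, no size restriction is needed: apply the theorem to the larger one.

To prove the theorem, we first work with formal power series.

### 2.1 A linear functional equation

Let $\mathbb F$ be a field of characteristic zero, and $K$ the fraction field of $\mathbb F[[s_1,\dots,s_d]]$. A *vector field* is an operator $\sum a_i\partial_i$ with $a_i\in K$. Two series without constant term are *transversal* if their gradients are linearly independent over $K$.

**Lemma 1** *Let $z_1,\dots,z_m$ be nonzero series without constant term, with $z_1$ transversal to each of the others. Let $c_j\in K$, with $c_1\neq0$. Among the solutions $u_1,\dots,u_m\in\mathbb F[[t]]$ of*

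$$\sum_{j=1}^m c_j\,u_j(z_j)=0, \tag{4}$$

*the components $u_1$ span an $\mathbb F$-space of dimension at most $m(m-1)$.*

*Proof:* Let $N$ be the $K$-space with basis $[j,r]$, where $1\le j\le m$ and $r\ge0$. A vector field $X$ acts on $N$ by

$$X(a[j,r])=(Xa)[j,r]+a\,(Xz_j)[j,r+1].$$

The operators $\partial_i$ commute on $N$. Let $R$ be the smallest subspace which contains $v=\sum c_j[j,0]$ and is stable under them. For each solution of (4), the linear map $[j,r]\mapsto u_j^{(r)}(z_j)$ vanishes on $R$.

Let $N_r$ be spanned by the symbols with second index at most $r$, with $N_{-1}=0$. Put $R_r=R\cap N_r$ and $\rho_r=\dim R_r/R_{r-1}$. Choose a rational combination $\partial$ of the $\partial_i$ with $\partial z_j\ne0$ for all $j$. It induces $K$-linear bijections $N_r/N_{r-1}\to N_{r+1}/N_r$. Hence $1\le\rho_0\le\rho_1\le\dots\le m$, and $\rho_q=\rho_{q+1}$ for some $q\le m-1$.

We claim that $\rho_r=\rho_q$ for all $r\ge q$. We have $R_{q+1}=R_q+\partial R_q$. The subspaces $S_h=R_q+\partial R_q+\dots+\partial^hR_q$ therefore satisfy $\partial_iS_h\subset S_{h+1}$, so their union is $R$. If $h\ge1$, $a\in R_q$ and $\partial^ha\in N_{q+h-1}$, then $a\in R_{q-1}$, and so $\partial^ha\in S_{h-1}$. Thus $S_h\cap N_{q+h-1}=S_{h-1}$. It follows that $R_{q+h}=S_h$, which proves the claim.

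Let $Q_r$ be the image of $N_r$ in $N/R$, and $G_r=Q_r/Q_{r-1}$. The dimension $m-\rho_r$ of $G_r$ is constant for $r\ge m-1$. For $j\ge2$, choose $X_j$ with $X_jz_j=0$ and $X_jz_1\ne0$. The highest-order part of $\partial^hX_2\cdots X_mv$ is a nonzero multiple of $[1,m-1+h]$. Hence $[1,r]=0$ in $G_r$ for $r\ge m-1$.

Now choose $X$ with $Xz_1=0$ and $Xz_j\neq0$ for all $j\ge2$. For $r\ge m-1$, the map $X:G_r\to G_{r+1}$ is onto, hence injective. Since $X[1,r]=0$, the class of every $[1,r]$ lies in $Q_{m-2}$, which has dimension at most $m(m-1)$.

Consequently all the $u_1$ satisfy one nontrivial relation $\sum_{r\le m(m-1)}a_ru_1^{(r)}(z_1)=0$. Any $m(m-1)+1$ of them have zero Wronskian, and are therefore linearly dependent over $\mathbb F$. ∎

### 2.2 Formal cascades

A *formal cascade* is given by (1), with full column rank matrices over $\mathbb F$ and series $f_\nu\in\mathbb F[[t]]$ such that $f_\nu(0)=0$ and $f'_\nu(0)\ne0$. A real cascade gives one at each point, by centering all signals and taking Taylor series. A cascade of size at most $M$ has at most $\sum n_l^2\le M^2$ matrix entries.

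In this subsection, $T$ is a mixing formal cascade of size at most $M$, with $dw_\nu(0)\ne0$ for every node. We also assume:

**(F)** For each $\nu$, the numbers $f'_\nu(0),\dots,f_\nu^{(k)}(0)$ are algebraically independent over $\mathbb Q$.

A derivation $\delta$ of $\mathbb F$ acts on series coefficient by coefficient, and extends to $K$. It satisfies

$$\delta\big(u(z)\big)=(\delta u)(z)+u'(z)\,\delta z. \tag{5}$$

If $\delta$ vanishes on the matrix entries, induction on the stages gives

$$\delta w_\nu=\sum_{\mu\text{ in earlier stages}}H_{\nu\mu}\,(\delta f_\mu)(w_\mu). \tag{6}$$

The coefficients $H_{\nu\mu}\in K$ do not depend on $\delta$. When $\mu$ is in the stage just before $\nu$, $H_{\nu\mu}$ is the matrix entry $a_{\nu\mu}$.

**Lemma 2** *Let $\mathbb F_0\subset\mathbb F$ be a field generated by at most $2M^2$ elements. Suppose that every derivation $\delta$ vanishing on $\mathbb F_0$ gives a relation*

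$$c\,(\delta f_\nu)(w_\nu)+\sum_{j=2}^m c_j\,u_j(z_j)=0,\qquad m\le4M,$$

*where $c,c_j,z_j$ do not depend on $\delta$, and each $z_j$ is transversal to $w_\nu$. Then $c=0$. The same holds with $(\delta f_\nu)'$ in place of $\delta f_\nu$.*

*Proof:* By (F), at least $k-2M^2=16M^2$ of the numbers $f_\nu^{(r)}(0)$ are algebraically independent over $\mathbb F_0$. Complete them to a transcendence basis. In characteristic zero, the corresponding partial derivatives extend to derivations of $\mathbb F$. Hence the series $\delta f_\nu$ span at least $16M^2>m(m-1)$ dimensions, and so do their derivatives. Lemma 1 gives $c=0$. ∎

**Lemma 3** *(a) The series $w_\nu$ are pairwise transversal. (b) For each $l$, the column space over $K$ of $J_l=\partial w^l/\partial s$ contains no coordinate vector $e_i$.*

*Proof:* Let $K_0=\mathbb F_0$ be generated by the matrix entries. Let $K_l$ be generated over $K_0$ by the slopes $q_\mu=f'_\mu(w_\mu)$ of the first $l$ stages. The entries of $J_l$ belong to $K_{l-1}$. For the first stage, the assertions follow from (C1) and (C3). Suppose they hold up to stage $l$.

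We first show that the slopes of stage $l$ are algebraically independent over $K_{l-1}$. Otherwise, take a nonzero polynomial relation $\Phi(q)=0$ of least degree, and apply $\delta$. By (5) and (6), a node $\kappa$ of stage $l$ contributes only the term $\partial_\kappa\Phi(q)\,(\delta f_\kappa)'(w_\kappa)$. Each earlier node contributes at most two terms. Lemma 2 gives $\partial_\kappa\Phi(q)=0$ for all $\kappa$, contradicting minimality.

For $\nu$ in stage $l+1$, we have $dw_\nu=\sum_\kappa a_{\nu\kappa}q_\kappa\,dw_\kappa$. For an earlier node $\mu$, and another node $\nu'$ of stage $l+1$,

$$dw_\nu\wedge dw_\mu=\sum_\kappa a_{\nu\kappa}\,q_\kappa\,dw_\kappa\wedge dw_\mu,$$

$$dw_\nu\wedge dw_{\nu'}=\sum_{\kappa<\kappa'}(a_{\nu\kappa}a_{\nu'\kappa'}-a_{\nu\kappa'}a_{\nu'\kappa})\,q_\kappa q_{\kappa'}\,dw_\kappa\wedge dw_{\kappa'}.$$

These are nonzero polynomials in the slopes, by (C2) and (C1) respectively. This proves (a).

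Suppose that $J_{l+1}v=e_i$. Applying a left inverse of $A_{l+1}$ gives $\operatorname{diag}(q)J_lv=b$, where $b\ne0$ has entries in $K_0$. Choose $\kappa$ with $b_\kappa\ne0$. By (b) at stage $l$, there is a row vector $\lambda$ over $K_{l-1}$ with $\lambda J_l=0$ and $\lambda_\kappa\ne0$. Then $\sum_j\lambda_jb_j/q_j=0$, contradicting algebraic independence. ∎

**Lemma 4** *(a) For each $l$, the components of $y^l$ are linearly independent over $\mathbb F$.*

*Suppose also that $T=\tilde T\circ\sigma$, where $\sigma(0)=0$ and $\tilde T$ is a formal cascade with $d$ inputs and $\tilde L$ stages, no larger than $T$. Put $\varphi_i=(\tilde f_i^{\tilde L})^{-1}\circ f_i^L$ and $\Lambda=\operatorname{diag}(\varphi_i'(0))$. Then:*

*(b) the two sizes are equal, and $\varphi_i''(0)=0$ for all $i$;*

*(c) if $L\ge2$, then $\tilde L\ge2$ and $\tilde A_{\tilde L}C=\Lambda A_L$ for a scaled permutation matrix $C$.*

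*Proof:* Consider first an identity

$$\sum_{\kappa\text{ in stage }l}t_\kappa y_\kappa=\psi(w_\mu),\qquad t_\kappa\in\mathbb F, \tag{7}$$

where $\mu$ is in a stage at most $l$. Apply the derivations which vanish on the matrix entries of $T$ and on the $t_\kappa$. A node $\kappa\ne\mu$ of stage $l$ contributes only $t_\kappa(\delta f_\kappa)(w_\kappa)$. By Lemma 2, *(7) forces $t_\kappa=0$ for all $\kappa\ne\mu$.* Taking $\psi=0$ proves (a).

*Matching the nodes.* Apply to $T=\tilde T\circ\sigma$ the derivations which vanish on the matrix entries of both cascades. We obtain

$$\sum_\nu B_\nu\,(\delta f_\nu)(w_\nu)=D\tilde T(\sigma)\,\delta\sigma+\sum_\mu\tilde B_\mu\,(\delta\tilde f_\mu)(\tilde w_\mu). \tag{8}$$

Here $B_\nu=(\partial x/\partial y^l)e_i$ for $\nu=(l,i)$, where $\partial x/\partial y^l$ is the Jacobian of the stages after $l$. The vectors $\tilde B_\mu$ are defined likewise. Terms with $\tilde w_\mu=0$ vanish.

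The matrix $DT=D\tilde T(\sigma)D\sigma$ has rank $d$, so it has the same column space as $D\tilde T(\sigma)$. Since $\partial x/\partial y^l$ is injective, Lemma 3(b) shows that $B_\nu$ is outside this space. Multiply (8) by a row vector which annihilates this space but not $B_\nu$. The unknown term $\delta\sigma$ disappears.

By Lemmas 2 and 3(a), some nonzero $\tilde w_\mu$ is not transversal to $w_\nu$. Distinct nodes $\nu$ require distinct nodes $\mu$. Thus the sizes are equal and the matching is a bijection. Since $dw_\nu(0)\ne0$, we may take $w_\nu$ as a formal coordinate. The matched signals $\tilde w_\mu$ and $\tilde y_\mu$ are then series in $w_\nu$ alone. The two last stages are matched with each other, since they have the same outputs. In particular, $L=1$ if and only if $\tilde L=1$.

*The case $L=1$.* Fix $i$. By (C3), there is a set $I$ of $d$ other indices for which the $w_\kappa$ are linear coordinates. Since $\tilde A_1D\sigma(0)=\Lambda A_1$, the rows of $\tilde A_1$ indexed by $I$ also form a basis. Therefore $\varphi_i(w_i)=\sum_{\kappa\in I}t_\kappa\varphi_\kappa(w_\kappa)$ for some constants $t_\kappa$. By (C1), $w_i$ involves at least two of these coordinates. The mixed derivative in those two gives $\varphi_i''=0$.

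*The case $L\ge2$.* Let $\nu=(L,i)$. By the matching, the $i$-th row of the last matrix of $\tilde T$ gives an identity

$$\varphi_i(w_\nu)=\sum_{\mu\text{ in stages}<L}F_\mu(w_\mu).$$

Choose $\kappa$ in stage $L-1$ with $a_{\nu\kappa}\ne0$. Apply the derivations which vanish on the matrix entries of $T$. Each node contributes at most two terms, and those of $\kappa$ are

$$a_{\nu\kappa}\,\varphi_i'(w_\nu)\,(\delta f_\kappa)(w_\kappa)-(\delta F_\kappa)(w_\kappa).$$

Next apply a vector field $X$ with $Xw_\kappa=0$ and $Xw_\nu\ne0$. The new relation has at most $4M$ terms, and $\kappa$ contributes only

$$a_{\nu\kappa}\,\varphi_i''(w_\nu)\,(Xw_\nu)\,(\delta f_\kappa)(w_\kappa).$$

Lemma 2 gives $\varphi_i''=0$, completing (b).

Write $y=y^{L-1}$ and $\tilde y=\tilde y^{\tilde L-1}$. We now have $\tilde A_{\tilde L}\tilde y=\Lambda A_Ly$. Left inverses give constant matrices with $\tilde y=Cy$ and $y=C'\tilde y$. By (a), $C'C=I$ and $\tilde A_{\tilde L}C=\Lambda A_L$. Each row of $\tilde y=Cy$ is an identity (7) with $\psi\neq0$. It therefore has exactly one nonzero coefficient, at the matched node. Different rows have different matched nodes, and $C$ is injective. Hence $C$ is a scaled permutation matrix. ∎

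### 2.3 Returning to real mixtures

**Lemma 5** *There is a nonzero integer polynomial $E_M$ such that Lemma 4 remains true, over every field of characteristic zero, when (F) is replaced by*

$$E_M\big(f'_\nu(0),\dots,f_\nu^{(k)}(0)\big)\ne0\quad\text{for every }\nu. \tag{9}$$

*Proof:* Enumerate the nonzero integer polynomials in $k$ variables. Suppose that, for every $j$, the product of the first $j$ admits a counterexample over a field $\mathbb F_j$. Along a subsequence, the architectures and the failing assertion are the same.

Take a nonprincipal ultraproduct of these fields, and the classes of all matrix entries and series coefficients. If (a) fails, include the coefficients of the linear dependence. Each coefficient of a composed series is an integer polynomial in finitely many of these data. Thus the hypotheses other than (9), and the failure of the assertion, are conjunctions of first-order statements, each involving finitely many data. By Łoś's theorem, such statements pass to the ultraproduct.

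Each nonzero integer polynomial divides all but finitely many of our products. Hence (F) holds in the ultraproduct, contradicting Lemma 4. ∎

We use this $E_M$ in Theorem 1. For a real cascade, call $p$ *good* if, at every node, $dw_\nu(p)\neq0$ and $f_\nu$ violates (3) at $w_\nu(p)$.

**Lemma 6** *For $T$ as in Theorem 1, the good points form a dense open set. On every nonempty open set, the functions $1,y^l_1,\dots,y^l_{n_l}$ are linearly independent.*

*Proof:* Suppose that the conditions for the first $l-1$ stages hold on a nonempty open set $V$. Apply Lemma 4(a), in the form given by Lemma 5, to those stages. It shows that no $w^l_i$ is constant on an open subset of $V$. For $l=1$ this is immediate.

We can therefore shrink $V$ so that $dw^l_i\ne0$. Then $w^l_i(V)$ is open. Since $f^l_i$ is non-exceptional, we can shrink $V$ again so that (3) fails throughout. Induction proves density, and Lemma 4(a) gives the last assertion. ∎

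*Proof of theorem 1:* We use induction on $L$. The map $\sigma$ is smooth because $\tilde T$ is an embedding. Apply Lemmas 4 and 5 at each good point of $U$. The sizes are equal, and $\varphi_i''(w_i^L)=0$ on a dense subset of $U$. Thus $\varphi_i$ is affine on the interval $w_i^L(U)$, and

$$\tilde w^{\tilde L}=\Lambda w^L+\beta\quad\text{on }U,$$

with constant $\Lambda$ and $\beta$.

If $L=1$, then $\tilde L=1$, and this equation shows that $\sigma$ is affine. Otherwise, Lemma 4(c) gives $\tilde y^{\tilde L-1}=Cy^{L-1}+c$ on $U$. Renumber this stage of $\tilde T$ and absorb the scales and offsets in its nonlinearities. After deleting the two last stages, we again have two cascades satisfying the hypotheses, with the same $\sigma$. ∎

## 3 SEPARATING THE SOURCES

We now take $n\ge3$ sources, $n$ sensors and square matrices. The joint support of the sources is a convex polyhedron $P$ with nonempty interior. A facet $F$ of $P$ is *oblique* if $A_1F$ is parallel to no coordinate axis, that is, if its normal has no zero entry. This is the condition on the borders used in [1]. For a box, the normals are the rows of $A_1^{-1}$.

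### 3.1 Using exact borders

**Theorem 2** *Let $n\ge3$, and let $T$ be a square cascade with $L$ stages which satisfies (C2) and has no exceptional nonlinearity, for $M=nL$. Let $\tilde T$ be a square cascade with at most $L$ stages. Suppose $T(P)=\tilde T(\tilde P)$ for a convex polyhedron $\tilde P$. Assume either that*

1. *$P$ is bounded and all its facets are oblique; or*
2. *both cascades have analytic nonlinearities, and $P$ has an oblique facet.*

*Then the cascades are equivalent on $P$. In particular, if $P$ and $\tilde P$ are bounded boxes, $\tilde T^{-1}$ recovers the sources up to permutation, scale and offset.*

*Proof:* The map $\sigma$ is a diffeomorphism between neighborhoods of $P$ and $\tilde P$. The relative interiors of the facets are the connected components of the set where the tangent cone is a half-space. Hence $\sigma$ maps facets to facets.

Let $F$ be oblique. Parametrize the hyperplanes of $F$ and $\sigma(F)$ affinely. This gives two cascades with $d=n-1$ inputs. The only linear relation among the rows of the first matrix of the restricted $T$ is given by the normal of $A_1F$. Thus any $n-1\ge2$ rows are independent, and the restricted cascade is mixing. By Theorem 1, the depths agree and (2) holds on $F$.

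We extend (2) to $P$ by descending induction. Suppose that, after renumbering, each $\tilde y^l_i$ is an affine function of $y^l_i$ on $P$. This holds for $l=L$. Then $\tilde w_i^l=\varphi_i(w_i^l)$ on $P$ for a smooth $\varphi_i$. By the linear independence in Lemma 6, this numbering agrees with the one obtained on each oblique facet. So $\varphi_i''=0$ on each interval $w_i^l(F)$.

In case 1, $w_i^l$ has no critical point and $\partial P$ is connected, so $w_i^l(\partial P)=w_i^l(P)$. In case 2, we use analytic continuation. In both cases $\varphi_i$ is affine on $w_i^l(P)$.

Consequently $\tilde y^{l-1}$ is an affine function of $y^{l-1}$ on $P$. For $l=1$, this says that $\sigma$ is affine. For $l\ge2$, Lemma 6 identifies this affine map with the one already found on $F$, and the induction continues.

Finally, an affine bijection between boxes permutes their edge directions. ∎

**Remark 4:** In the analytic case, one small piece of an oblique border fixes all the nonlinearities and $A_2,\dots,A_L$, up to the indeterminacies (2). The remaining borders are needed only for $A_1$.

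### 3.2 Allowing errors in the borders

Let $P=[-1,1]^n$. Consider a family $\mathcal K$ of square $L$-stage cascades whose nonlinearities are diffeomorphisms of $\mathbb R$. We call it *bounded* if:

- the matrices and their inverses are uniformly bounded;
- for each order and each compact interval, the nonlinearities, their inverses, and their derivatives up to that order are uniformly bounded.

We write $d_H$ for the Hausdorff distance.

**Theorem 3** *Let $T$ be as in case 1 of Theorem 2, with analytic nonlinearities, and let $\mathcal K$ be bounded. There are $C_0,\gamma>0$, depending on $T$ and $\mathcal K$, such that for every $\tilde T\in\mathcal K$,*

$$\min_\Pi\ \max_{s\in P}\|\sigma(s)-\Pi s\|\le C_0\,d_H(\sigma(P),P)^\gamma, \tag{10}$$

*where $\Pi$ ranges over signed permutation matrices.*

*Proof:* Otherwise there are $\tilde T_j\in\mathcal K$ whose errors satisfy $\eta_j>j\varepsilon_j^{1/j}$, where $\varepsilon_j=d_H(\sigma_j(P),P)$. The $\eta_j$ are bounded, so $\varepsilon_j\to0$. Theorem 2 gives $\varepsilon_j>0$.

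Fix a nonprincipal ultrafilter. All statements about $j$ below are understood along it. A real sequence $(a_j)$ is *negligible* if $|a_j|\le\varepsilon_j^\gamma$ for some $\gamma>0$. It is *moderate* if $|a_j|\le\varepsilon_j^{-\gamma}$ for each $\gamma>0$. A moderate sequence which is not negligible has a moderate inverse. Hence the moderate sequences, modulo the negligible ones, form a field $\mathbb F\supset\mathbb R$. This is a variant of Robinson's asymptotic numbers [16]. The sequence $\eta_j$ is not negligible, and we shall contradict this.

*Locating the facets.* By the Arzelà–Ascoli theorem, the cascades converge smoothly on compact sets. By Theorem 2, the limit of $\sigma_j$ on $P$ is a signed permutation, which we may take to be the identity. Thus $\|D\sigma_j-I\|\le1/4$ on $P$.

Let $s\in P$ have $s_1=1$, and put $a=1-\sigma_{j,1}(s)\ge-\varepsilon_j$. The point $\sigma_j(s)+ae_1$ is within $\varepsilon_j$ of $P$, hence within $2\varepsilon_j$ of some $\sigma_j(s')$ with $s'\in P$. The bound on $D\sigma_j$ gives

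$$0\ge s'_1-s_1\ge a-|a|/3-O(\varepsilon_j).$$

So $a=O(\varepsilon_j)$. In the same way, $\sigma_j$ maps every facet into its own hyperplane, up to a negligible error.

We show, by induction on $L$, that this last property makes $\sigma_j$ affine on $P$ up to a negligible error, for any bounded sequence of cascades. This suffices, since $\sigma_j$ also fixes each vertex up to a negligible error.

*Applying the formal result.* We use the Landau–Kolmogorov interpolation inequalities in the following form. If a sequence of functions on a cube has negligible supremum and bounded derivatives of each order, then its derivatives of each order have negligible supremum.

Take points $p_j$ in a facet $F$. The centered Taylor coefficients at $p_j$ define formal cascades and a formal map $\sigma$ over $\mathbb F$. By interpolation, the normal component of $\sigma$ vanishes along $F$. We thus obtain an exact identity $T=\tilde T\circ\sigma$ between formal cascades with $n-1$ inputs. Put

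$$\Delta(p)=\prod_\nu\|\nabla_Fw_\nu(p)\|^2\;E_M\big(f'_\nu,\dots,f_\nu^{(k)}\big)(w_\nu(p)).$$

This function is analytic on the hyperplane of $F$, and is not identically zero by Lemma 6. If $\Delta(p_j)$ is not negligible, Lemmas 4 and 5 apply over $\mathbb F$. They show that $\varphi''_{j,i}(w_i^L(p_j))$ is negligible, where $\varphi_{j,i}=(\tilde f^L_{j,i})^{-1}\circ f^L_i$.

Suppose that $m_j=\max_F|\varphi''_{j,i}\circ w_i^L|$ is not negligible. By the derivative bounds, this function is at least $m_j/2$ on a ball in $F$ of radius $cm_j$. The vanishing order of $\Delta$ on the compact set $F$ is bounded by some $q$. By Taylor's formula, the ball therefore contains a point $p_j$ with $|\Delta(p_j)|\ge c'm_j^q$. This contradicts the preceding paragraph.

*Removing the last stage.* Hence $\varphi''_{j,i}$ is negligible on $w_i^L(\partial P)=w_i^L(P)$. Up to negligible errors,

$$\tilde w^L=\Lambda_jw^L+\beta_j\quad\text{on }P,$$

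where $\Lambda_j$ is computed at a fixed good point of a facet. If $L=1$, we are done.

Otherwise, $\tilde A_{j,L}^{-1}\Lambda_jA_L$ is bounded, with bounded inverse. By Lemma 4(c), it is a scaled permutation matrix up to negligible entries. Absorb this scaled permutation and the offset, and delete the last stages. We obtain a bounded sequence of cascades with $L-1$ stages, whose maps $\sigma_j$ differ negligibly from the previous ones. The induction hypothesis applies. ∎

### 3.3 Working from samples

Keep the assumptions of Theorem 3, with $T\in\mathcal K$. Suppose that the source vectors $s(1),\dots,s(N)$ are independent draws from a density bounded below on $P$. Their components may be dependent. Choose $\tilde T\in\mathcal K$ which minimizes, to within $1/N$, the geometric criterion

$$d_H\big(\{\tilde T^{-1}(x(t)):t\le N\},\,P\big).$$

A covering argument and the Borel–Cantelli lemma show that, almost surely, the source samples are $O((\log N/N)^{1/n})$-dense in $P$. This bounds the criterion at $T$, and hence at $\tilde T$. The maps $\sigma$ are uniformly Lipschitz on $P$, so $d_H(\sigma(P),P)$ has the same order. By (10), the uniform separation error is almost surely $O((\log N/N)^{\gamma/n})$.

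## 4 EXAMPLES

The following examples show the role of the restrictions.

**One extra stage destroys separability.** The function $h(t)=t+\frac1{10}\sin2\pi t$ is increasing and odd, and satisfies $h(1-t)=1-h(t)$. Applied to both coordinates, it preserves the region $|w_1|+|w_2|\le1$. Taking $w_{1,2}=(s_1\pm s_2)/2$ gives a map of the cube onto itself whose first component is

$$s_1+\tfrac15\sin(\pi s_1)\cos(\pi s_2).$$

Composing $T$ with this map gives a cascade with $L+1$ stages and the same scatter region, whose inverse does not separate. This example also shows that Theorem 1 of [1] must exclude borders with opposite slopes; compare the degenerate matrices of [4].

**A small piece of curve is insufficient.** If $d=1$ and all $T_i'(0)\ne0$, then near $0$ the curve is drawn by one stage, with matrix $(1,\dots,1)^T$ and nonlinearities $T_i$. Thus a small piece of border cannot reveal the hidden stages of a two-source mixture.

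**Some non-affine nonlinearities must be excluded.** Take $d=2$, and let $A_1$ have three pairwise independent rows with zero sum. Let $f^1_i(t)=\sqrt{t+1/3}$ near $0$, so that $\|y^1\|=1$. Choose $A_2$ orthogonal, without zero entries, such that $v=A_2y^1$ has positive entries at $s=0$. The quantities $v_i^2-1/3$ sum to zero, and $x_i$ is a function of the $i$-th one. Whatever the second-stage nonlinearities, this mixing cascade locally has the image of a one-stage cascade.

## 5 CONCLUSION

Under the stated conditions on the matrices, and outside the solutions of one differential equation, the geometry of the observations identifies a multistage PNL mixture among all smooth cascades of no greater size. For three or more sources supported on a box, every such separating system which turns the scatter region into a box recovers the sources, whether or not they are independent. For analytic mixtures and bounded families, the recovery is Hölder stable.

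The polynomial $E_M$ and the exponent $\gamma$ come from compactness arguments and are not explicit. In particular, the proof does not decide whether a specific elementary function such as $\tanh$ is exceptional, although it covers generic small perturbations of it. Efficient minimization of the geometric criterion also remains open.
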